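# RENUMBERING THE OBJECTIVES OF A MINIMAX PROBLEM: SHARP BOUNDS ON THE NUMBER OF LEFT LOCAL MAXIMIZERS FOR AFFINE AND POLYNOMIAL OBJECTIVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some algorithms for minimax problems with many objectives include in their working set the nearly active "left local maximizers" of the list of objective values. These are few when the list discretizes a well behaved function of a scalar parameter. This paper asks how few they can be made, at all points simultaneously, by renumbering an arbitrary list of $\ell$ objectives in $n$ variables. For objectives that are affine up to a common term, the worst case is shown to be $\ell/(\log\ell)^{1/n}$, within absolute constant factors, and to be asymptotic to $\ell/\log_2\ell$ when $n=1$. If $n\ge2$ and every objective is somewhere the only largest one, the exponent becomes $1/(n-1)$. The order is also determined for polynomial objectives of fixed degree. Finally, the numbering is replaced by arbitrary lists of neighbors. For affine objectives and fixed $n\ge2$, $n$ neighbors per objective save only a polylogarithmic factor in the worst case, whereas $n+1$ neighbors always save a power of $\ell$.

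**Key words.** minimax, many objectives, working set, left local maximizer, total curvature, metric entropy.

**AMS(MOS) subject classifications.** 90C47, 90C34, 52C10, 05D10

## 1. Introduction.

Consider the problem

$$(P)\qquad \text{minimize}\quad \Phi(x):=\max_{\omega\in\Omega}\phi(x,\omega),\qquad x\in\mathbb R^n,$$

where $\Omega$ has $\ell\ge2$ elements and, typically, $\ell\gg n$. Given a *numbering* $\sigma=(\omega_1,\dots,\omega_\ell)$ of $\Omega$, the index $\omega_i$ is a *left local maximizer* at $x$ if

$$\phi(x,\omega_i)>\phi(x,\omega_{i-1})\quad\text{and}\quad\phi(x,\omega_i)\ge\phi(x,\omega_{i+1}),$$

the first condition being omitted for $i=1$ and the second for $i=\ell$. Let $M_\sigma(x)$ be the number of such indices.

Following [6], [14], Zhou and Tits [20, §4] include in the working set of their Sequential Quadratic Programming (SQP) algorithm every left local maximizer whose value is within $\epsilon$ of $\Phi(x)$. Each one costs a gradient evaluation and a constraint in the quadratic program. For discretized continuous problems this cost is usually small. For instance, if $\phi(x,\cdot)$ is a polynomial of degree at most $\delta$ on an interval, the natural numbering of any mesh gives $M_\sigma(x)\le\delta+1$. In [20], other problems with many objectives are treated on the same footing, especially when the objectives are "sequentially related", *i.e.*, when adjacent ones take close values.

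Being sequentially related, however, depends on the numbering, and the numbering of a set of load cases or scenarios is at the user's disposal. Can every such problem be renumbered, once and for all, so as to resemble a discretized continuous one? To make the question precise, define

$$P(n,\ell)=\max_{\phi}\ \min_\sigma\ \max_{x\in\mathbb R^n}M_\sigma(x),$$

where $\phi$ ranges over all families of $\ell$ affine objectives. Call a family *irredundant* if each of its members is the only largest one at some point, and let $P^{\rm irr}(n,\ell)$ be the same quantity for irredundant families.

The closest earlier work is geometric. A numbered affine family is a polygonal path through $\ell$ coefficient vectors in $\mathbb R^{n+1}$. As observed by Milnor [11], the total curvature of a path is $\pi$ times the *average*, over all directions, of its number of interior local extrema. The *maximum* over directions, which is what concerns us, corresponds to Kuiper's superbridge number [9]. Minimization of total curvature is the angular-metric traveling salesman problem of Aggarwal et al. [1], who give essentially tight bounds on its extremal value in the plane and remark that their results extend to higher dimensions.

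Szekeres [17] and Erdős and Füredi [4] constructed large point sets with no angle close to $\pi$. Their construction yields a lower bound of order $\ell/(\log\ell)^{1/n}$ on $P(n,\ell)$. For $n=1$, an upper bound of the same order follows from the Erdős–Szekeres theorem [5] by repeatedly removing convex polygons. For $n\ge2$, the direct approach is to remove paths whose edges are all nearly parallel. It loses a factor $(\log\log\ell)^{1/n}$, and it controls only the average direction. The paths of low crossing number of Chazelle and Welzl [3] do control every direction, but they bound the number of crossings of each level, not the number of local maxima.

Throughout, $\log$ is the logarithm to base 2. In this paper we prove that

$$P(n,\ell)\asymp\frac{\ell}{(\log\ell)^{1/n}},\qquad P^{\rm irr}(n,\ell)\asymp\frac{\ell}{(\log\ell)^{1/(n-1)}}\quad(n\ge2),\qquad P(1,\ell)\sim\frac{\ell}{\log\ell},$$

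where the constants implied by $\asymp$ depend on neither $n$ nor $\ell$. Thus renumbering can guarantee a vanishing proportion of left local maximizers exactly when $n=o(\log\log\ell)$. As a by-product, the extremal value of the planar angular-metric problem is asymptotic to $2\pi\ell/\log\ell$.

The main device is to label each objective with a Lipschitz function on a metric space of halfspaces, in such a way that distinct labels are far apart. This is a metric version of the pigeonhole arguments of Seidenberg [16] and of Moshkovitz and Shapira [13]. The labels are counted by the methods of Kolmogorov and Tikhomirov [8], and reweighting as in [3] turns average bounds into uniform ones.

Since so little is gained by a linear ordering, we also allow each objective to be compared with $r$ freely chosen neighbors. For affine families and fixed $n\ge2$, the worst case number of local maximizers is then $\ell^{1-o(1)}$ for $r\le n$, and drops to $O(\ell^{1-1/n^2})$ for $r=n+1$.

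The renumbering algorithm is stated in §2 and analyzed in §3, where the matching lower bounds are also obtained. Neighbor lists are the subject of §4, and §5 contains concluding remarks. Two technical proofs are deferred to an appendix, §6.

## 2. Preliminaries and Algorithm Statement.

Except where other families are explicitly considered, we assume the following.

**Assumption 1.** $\phi(x,\omega)=\phi_0(x)+\langle a_\omega,x\rangle+b_\omega$ for all $\omega\in\Omega$.

The common term $\phi_0$ does not affect comparisons between objectives, so we take it to be zero.

Three standard facts on the Vapnik–Chervonenkis (VC) dimension will be used. For a probability measure $\mu$ with finite support, let $\rho_\mu(A,B)=\mu(A\triangle B)$. A family is *$\eta$-separated* if its pairwise distances are at least $\eta$.

**(F1)** [19], [15]. If $V$ is a linear space of real functions of dimension at most $\nu$ and $g$ is a fixed function, the sets $\{g+f>0\}$, $f\in V$, form a class of VC dimension at most $\nu$. Such a class has at most $(s+1)^\nu$ traces on $s$ points. In particular, given $s$ affine functions on $\mathbb R^n$, the set of those that are positive at $x$ takes at most $(s+1)^n$ values as $x$ varies.

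**(F2)** [7]. For $0<\eta\le1$, a family of VC dimension at most $\nu$ that is $\eta$-separated for $\rho_\mu$ has at most $e(\nu+1)(2e/\eta)^\nu$ members.

**(F3)** [18], [10]. There is an absolute integer $C_0\ge1$ with the following property. Given a probability measure on a finite set and a class of subsets of VC dimension at most $\nu$, $\nu\ge1$, there is a list of $C_0\nu$ points, repetitions allowed, in which the frequency of every member of the class is within $1/8$ of its measure.

**LEMMA 2.1.** *Let $V$ be a linear space of real functions of dimension $\nu+1\ge2$, and let $0<\eta\le1$. A family of sets $\{f>0\}$, $f\in V$, that is $\eta$-separated for $\rho_\mu$ has at most $(90/\eta)^\nu$ members.*

*Proof.* Write $V=V'\oplus\mathbb Rg$. After positive scaling, each $f$ lies in $V'$, $g+V'$ or $-g+V'$. In view of (F1) and (F2), the family has at most $3e(\nu+1)(2e/\eta)^\nu\le(12e^2/\eta)^\nu$ members. □

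For distinct $u,v\in\Omega$, let

$$A_{uv}=\{x:\phi(x,u)<\phi(x,v)\}.$$

Call two points equivalent if they lie in the same sets $A_{uv}$, and let $X$ contain one point from each class. By (F1), $|X|\le\ell^{2n}$. It suffices to bound $M_\sigma$ on $X$.

Fix a linear order $\prec$ on $\Omega$ along which the first component of $a_\omega$ is nondecreasing. A *chain* is a sequence $c=(v_0\prec\dots\prec v_k)$. Let $s_c(x)$ be the number of $i\in\{1,\dots,k-1\}$ such that $x\in A_{v_{i-1}v_i}\triangle A_{v_iv_{i+1}}$. The *$\mu$-cost* of $c$ is the mean of $s_c$ under $\mu$, namely

$$\sum_{i=1}^{k-1}\rho_\mu(A_{v_{i-1}v_i},A_{v_iv_{i+1}}).$$

The algorithm repeatedly removes a cheap chain, and increases the weight of the points at which that chain oscillates.

**Algorithm 2.1.**

*Parameters.* An integer $p\ge2$, $N\ge p$, $\gamma\in(0,1]$.

*Data.* The objectives and the set $X$.

*Step 0. Initialization.* Set $k=0$, $S_0=\Omega$, and $w_0(x)=1$ for all $x\in X$.

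*Step 1. Selection of a chain.* If $|S_k|\le N$, stop and output the numbering formed by $c_0,\dots,c_{k-1}$, followed by $S_k$ in any order. Otherwise, let $\mu_k$ be the probability measure on $X$ proportional to $w_k$, and pick a chain $c_k$ of $p$ elements of $S_k$ with least $\mu_k$-cost.

*Step 2. Updates.* Set $S_{k+1}=S_k\setminus c_k$ and

$$w_{k+1}(x)=w_k(x)\,\big(1+\gamma s_{c_k}(x)/p\big).$$

Increase $k$ by one and return to *Step 1*. □

The chain in Step 1 can be found by dynamic programming on the length and the last two elements. For fixed $n$ and rational data and parameters, the algorithm, including the construction of $X$, thus runs in polynomial time.

## 3. Worst Case Analysis.

### 3.1. Upper bounds.

We first show that it is enough to find cheap chains.

**LEMMA 3.1.** *If each $c_k$ has $\mu_k$-cost at most $\kappa$, then the output $\sigma$ of Algorithm 2.1 satisfies*

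$$M_\sigma(x)\le\frac\ell p\Big(\frac{(1+\gamma)\kappa}2+3\Big)+N+\frac{2np\ln\ell}{\gamma}\qquad\forall x\in\mathbb R^n.\tag{3.1}$$

*Proof.* Let $T\le\ell/p$ be the number of chains. Fix $x\in X$ and set $s=\sum_ks_{c_k}(x)$. Each iteration multiplies the total weight by at most $1+\gamma\kappa/p$. Since $(1+\gamma)^t\le1+\gamma t$ for $t\in[0,1]$,

$$(1+\gamma)^{s/p}\le w_T(x)\le\ell^{2n}e^{\gamma\kappa T/p}.$$

Since $\ln(1+\gamma)\ge\gamma/(1+\gamma)$, it follows that

$$s\le(1+\gamma)\big(\kappa T+2np\ln\ell/\gamma\big).$$

An interior element $v_i$ of a chain $c$ is a left local maximizer exactly when $x\in A_{v_{i-1}v_i}\setminus A_{v_iv_{i+1}}$. Such indices alternate with the other indices counted by $s_c(x)$. Including its two ends, $c$ therefore contributes at most $s_c(x)/2+3$ left local maximizers. Hence $M_\sigma(x)\le s/2+3T+N$, which gives (3.1). □

Given a pseudometric space $(Z,\rho)$, let $E(Z,\lambda,p)$ be the largest size of a family of $\lambda$-Lipschitz functions $Z\to[0,p)$ any two of which differ by at least 1 at some point. The next lemma is the key step.

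**LEMMA 3.2.** *Let $S\subseteq\Omega$. Assign a point $z_{uv}\in Z$ to each pair $u\prec v$ in $S$, and define the cost of a chain in $S$ as $\sum_i\rho(z_{v_{i-1}v_i},z_{v_iv_{i+1}})$. Let $\lambda>0$ and let $p\ge2$ be an integer. If $|S|>E(Z,\lambda,p)$, then $S$ contains a chain of $p$ elements with cost at most $p/\lambda$.*

*Proof.* For $v\in S$ and $z\in Z$, let $f_v(z)$ be the largest of 0 and of the numbers

$$k-\lambda\,\mathrm{cost}(c)-\lambda\rho(z_{v_{k-1}v_k},z),$$

where $c=(v_0\prec\dots\prec v_k)$ ranges over the chains in $S$ with $k\ge1$ and $v_k=v$. Each $f_v$ is nonnegative and $\lambda$-Lipschitz. Moreover,

$$f_v(z_{uv})\ge f_u(z_{uv})+1\qquad\text{whenever }u\prec v.$$

Indeed, if $f_u(z_{uv})=0$, use the chain $(u,v)$. Otherwise, append $v$ to a chain attaining $f_u(z_{uv})$.

Since $|S|>E(Z,\lambda,p)$, some $f_v$ must take a value at least $p$. Thus some chain $c$ with $k+1$ elements satisfies $k-\lambda\,\mathrm{cost}(c)\ge p$. It contains $j=\lfloor k/p\rfloor\ge1$ disjoint blocks of $p$ consecutive elements. Their costs add up to at most

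$$\mathrm{cost}(c)\le(k-p)/\lambda\le jp/\lambda,$$

so one of the blocks is as required. □

The following estimates are of classical type [8]. They are proved in the appendix.

**LEMMA 3.3.** *(i) Let $\nu\ge1$ and suppose that, for every $\eta\in(0,1]$, the $\eta$-separated subsets of $Z$ have at most $(90/\eta)^\nu$ elements. If $\lambda\ge2$ is a power of two, then $\log E(Z,\lambda,\lambda)\le(2160\lambda)^\nu$.*

*(ii) For positive integers $\lambda$ and $p$, $E([0,1],\lambda,p)\le(p+1)2^{2\lambda+2}$.*

For irredundant families one dimension can be saved. Let $D(y_0,\dots,y_n)$ be the determinant with columns $(y_i,1)$. Given a finite set $Y$ that affinely spans $\mathbb R^n$, define the *type* of a point $z$ as the list of the signs ($+$, $-$ or $0$) of $D(z,y_1,\dots,y_n)$, for $y_1,\dots,y_n\in Y$. The points of a given type form a convex set. The next lemma is a standard fact on oriented matroids [2]; a short proof is given in the appendix.

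**LEMMA 3.4.** *Let $z$ and $z'$ have the same type, and let $f$ be affine with $f(z')=0$. Then some affine $\tilde f$ with $\tilde f(z)=0$ has the same sign as $f$ at every point of $Y$.*

**PROPOSITION 3.5.** *Let $\mu$ be a probability measure on $X$, let $S\subseteq\Omega$, and let $\lambda\ge2$ be a power of two. Then $S$ contains a chain of $\lambda$ elements with $\mu$-cost at most 2 in each of the following cases:*

*(i) $\log|S|>(2160\lambda)^n$;*

*(ii) the family is irredundant, $n\ge2$, and*

$$\log|S|>(2160\lambda)^{n-1}+n^2\log(2\lambda^2\ln\ell+n+2).$$

*Proof.* For (i), let $Z$ consist of the sets $z_{uv}=A_{uv}$, with pseudometric $\rho_\mu$. Lemmas 2.1, 3.3(i) and 3.2, with $\nu=n$ and $p=\lambda$, give a chain of cost at most 1.

For (ii), draw $\lceil2\lambda^2\ln\ell\rceil$ independent points from $\mu$, and let $\mu'$ be their empirical measure. By Hoeffding's inequality, for each triple $u\prec v\prec w$, the bound

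$$|\rho_\mu(A_{uv},A_{vw})-\rho_{\mu'}(A_{uv},A_{vw})|\le1/\lambda\tag{3.2}$$

fails with probability at most $2\ell^{-4}$. We may therefore fix a sample for which (3.2) holds for all triples.

Let $Y$ consist of the sample and of $n+1$ affinely independent points, so that $t:=|Y|\le2\lambda^2\ln\ell+n+2$. By (F1), applied to the determinants and their negatives, the number of types is at most $(2\binom tn+1)^n\le t^{n^2}$. For each $v$, choose a point $x_v$ at which $v$ is the largest objective. There is then a set $S'\subseteq S$ with $\log|S'|>(2160\lambda)^{n-1}$ such that all $x_v$, $v\in S'$, have one type. Fix a point $z$ of that type.

Let $u\prec v$ be in $S'$. The affine function $\phi(\cdot,v)-\phi(\cdot,u)$ vanishes at some point of the segment $[x_u,x_v]$, and that point has the type of $z$. By Lemma 3.4, $A_{uv}$ coincides on $Y$ with $\{\tilde f>0\}$ for some affine $\tilde f$ vanishing at $z$. These functions form a space of dimension $n$. Hence Lemmas 2.1, 3.3(i) and 3.2 apply to $S'$ and $\rho_{\mu'}$ with $\nu=n-1$. They give a chain of $\lambda$ elements with $\mu'$-cost at most 1. In view of (3.2), its $\mu$-cost is at most 2. □

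### 3.2. Lower bounds and main result.

We use the construction of [17], [4] in the following form. Given continuous functions $g_1,\dots,g_m$, not necessarily affine, and $\Omega\subseteq\{0,1\}^m$ with $|\Omega|=\ell$, let

$$\phi(x,v)=\sum_{j=1}^m\tau^jv_jg_j(x).\tag{3.3}$$

Let $j(u,v)$ be the first position at which $u$ and $v$ differ. On any given compact set where no $g_j$ vanishes, for $\tau>0$ small enough and all $u\ne v$,

$$\mathrm{sign}\big(\phi(x,v)-\phi(x,u)\big)=(2v_j-1)\,\mathrm{sign}\,g_j(x),\qquad j=j(u,v).\tag{3.4}$$

**LEMMA 3.6.** *Let $\mu$ be a probability measure with finite support on which no $g_j$ vanishes, and let $0<\theta\le1/2$. Suppose that $\mu\{g_ig_j>0\}\ge\theta$ and $\mu\{g_ig_j<0\}\ge\theta$ for all $i\ne j$. Then, for small $\tau$, every numbering $\sigma$ of (3.3) satisfies $M_\sigma(x)\ge\theta\ell/2$ at some point of the support.*

*Proof.* Let $u,v,w$ be consecutive in $\sigma$, and let $i=j(u,v)$, $j=j(w,v)$. By (3.4), $v$ is a strict local extremum exactly when $(2v_i-1)(2v_j-1)g_ig_j>0$. This has probability 1 if $i=j$, and at least $\theta$ otherwise. Thus at some point there are at least $(\ell-2)\theta$ interior extrema. There are no ties, so maxima and minima alternate, the two ends included. Hence $M_\sigma\ge((\ell-2)\theta+1)/2\ge\theta\ell/2$ at that point. □

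**THEOREM 3.7.** *For all $n\ge1$ and $\ell\ge2$,*

$$\frac1{13}\,\frac{\ell}{(\log\ell)^{1/n}}\le P(n,\ell)\le10^5\,\frac{\ell}{(\log\ell)^{1/n}}.$$

*For $n\ge2$, the same bounds hold for $P^{\rm irr}(n,\ell)$ with exponent $1/(n-1)$ in place of $1/n$.*

*Proof.* Let $\nu=n$ in the general case and $\nu=n-1$ in the irredundant case. Set $\Lambda=\log\ell$ and $L=\Lambda^{1/\nu}$.

The upper bound is trivial if $L\le10^5$. Otherwise $\Lambda\ge L>10^5$ and $n\le2\nu\le\log\Lambda$. Let $\lambda$ be the power of two in $(L/8640,L/4320]$. Then

$$(2160\lambda)^\nu\le\Lambda/2,\qquad n^2\log(2\lambda^2\ln\ell+n+2)\le4(\log\Lambda)^3\le\Lambda/4.$$

Thus Proposition 3.5 applies whenever $|S|>\ell^{3/4}$. Run Algorithm 2.1 with $p=\lambda$, $N=\ell^{3/4}$ and $\gamma=1$. Lemma 3.1 with $\kappa=2$ gives

$$M_\sigma(x)\le5\ell/\lambda+\ell^{3/4}+2\Lambda^3.$$

The first term is at most $43200\,\ell/L$, and each of the others is at most $\ell/\Lambda\le\ell/L$.

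For the lower bound, let $m=\lceil\log\ell\rceil$ and $\vartheta=m^{-1/\nu}\ge1/(2L)$. The unit vectors of $\mathbb R^{\nu+1}$ that make an angle less than $\vartheta$ with a given line have normalized measure

$$\int_0^\vartheta\sin^{\nu-1}t\,dt\Big/\int_0^{\pi/2}\sin^{\nu-1}t\,dt\le\frac{\vartheta^\nu/\nu}{1/\nu}=\frac1m.$$

We can therefore choose, one by one, unit vectors $h_1,\dots,h_m$ spanning lines with pairwise angles at least $\vartheta$. For a uniformly random unit vector $\xi$ and $i\ne j$, the product $\langle h_i,\xi\rangle\langle h_j,\xi\rangle$ has each sign with probability at least $\vartheta/\pi$.

In the general case, take $g_j(x)=\langle h_j,(x,1)\rangle$ and $x=(\xi_1,\dots,\xi_n)/\xi_{n+1}$. In the irredundant case, take $g_j(x)=\langle h_j,x\rangle$ and $x=\xi$. Obtain $\mu$ from the distribution of $x$ by moving the mass of each open cell cut out by the hyperplanes $g_j=0$ to one point of that cell. Lemma 3.6 then gives the bound $\vartheta\ell/(2\pi)\ge\ell/(13L)$.

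In the second case the family must still be made irredundant. Its members are $\langle a_v,x\rangle$, with distinct $a_v$. Replace them by

$$\langle a_v,x\rangle-\varsigma\|a_v\|^2.\tag{3.5}$$

For small $\varsigma>0$ this changes no comparison on the support of $\mu$, and $v$ is the only largest objective at $x=2\varsigma a_v$. □

The theorem applies directly to the working sets $\Omega_k$ of [20, §4], when the objectives are supplied as a single list. For $k\ge1$, besides $\epsilon$-active left local maximizers, $\Omega_k$ contains the set $\Omega_{max}(x_k)$ of global maximizers, at most one index from the line search, and the indices with positive multipliers in the previous quadratic program. If those multipliers are chosen with at most $n+1$ positive entries, as Carathéodory's theorem allows, then after renumbering

$$|\Omega_k|\le|\Omega_{max}(x_k)|+n+2+P(n,\ell)\qquad\forall k.$$

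Conversely, scale the families just constructed so that all objectives are $\epsilon$-active on the support of $\mu$, and add $\phi_0(x)=\|x\|^2$. The resulting problem is strongly convex, and for every numbering there is a starting point at which $|\Omega_0|$ is at least the lower bound of Theorem 3.7.

The result extends to polynomial objectives.

**COROLLARY 3.8.** *Let $\delta\ge1$ and $\nu=\binom{n+\delta}{\delta}-1$. Over all families of $\ell$ polynomials of degree at most $\delta$ in $n$ variables, the largest value of $\min_\sigma\max_xM_\sigma(x)$ lies between $1/(10\nu)$ and $10^5$ times $\ell/(\log\ell)^{1/\nu}$.*

*Proof.* The objectives are affine in the $\nu$ nonconstant monomials, so the upper bound follows from Theorem 3.7.

On the curve $x(t)=(t,t^{\delta+1},\dots,t^{(\delta+1)^{n-1}})$, the $\nu+1$ monomials become distinct powers of $t$. Some nonzero combination of them vanishes at any $\nu$ prescribed positive values of $t$. By Descartes' rule of signs, these zeros are simple and there are no other positive zeros.

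Let $m=\lceil\log\ell\rceil$ and $q=\lceil m^{1/\nu}\rceil$. Since $\binom{\nu q}\nu\ge m$, we can choose polynomials $g_1,\dots,g_m$ whose positive zeros along the curve form distinct $\nu$-element subsets of $\{\frac32,\frac52,\dots,\nu q+\frac12\}$. Their sign vectors at $x(1),\dots,x(\nu q+1)$ are pairwise neither equal nor opposite. Apply Lemma 3.6 to the uniform measure on these points, with $\theta=1/(\nu q+1)$, and note that $\nu q+1\le5\nu(\log\ell)^{1/\nu}$. □

### 3.3. One variable.

When $n=1$, the labeling argument gives the exact leading constant.

**THEOREM 3.9.** *As $\ell\to\infty$,*

$$P(1,\ell)=\frac\ell{\log\ell}\Big(1+O\Big(\frac{\log\log\ell}{\log\ell}\Big)\Big).$$

*Proof.* For $u\prec v$ we have $a_u\le a_v$, so $A_{uv}$ is empty, all of $\mathbb R$, or a half-line $(t,\infty)$. These sets are nested. The $\mu$-cost is therefore the cost of Lemma 3.2 for $Z=[0,1]$ and $z_{uv}=\mu(A_{uv})$. Take

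$$\lambda=\lfloor\tfrac12\log\ell-2\log\log\ell\rfloor,\quad p=\lambda^2,\quad\gamma=1/\lambda,\quad N=(p+1)2^{2\lambda+2}.$$

Then $N=O(\ell/(\log\ell)^2)$. In view of Lemmas 3.2 and 3.3(ii), (3.1) holds with $\kappa=\lambda$. It gives $M_\sigma(x)\le\ell/(2\lambda)+O(\ell/(\log\ell)^2)$, which is the upper bound.

For the lower bound, let $m$ be the least even integer with $\binom m{m/2}\ge\ell$, so that $m=\log\ell+O(\log\log\ell)$. In (3.3), let $\Omega$ consist of vectors with exactly $m/2$ ones, and let

$$g_j(x)=x\sin\frac{j\pi}m-\cos\frac{j\pi}m.$$

For $t\in[1/m,1-1/m]$, consider the points $x_i=\cot((i-t)\pi/m)$, $i=1,\dots,m$. Then $g_j(x_i)$ is positive for $i\le j$ and negative for $i>j$. Choose $\tau$ so that (3.4) holds at these points for all such $t$.

Fix $t$, and let $e_i(u,v)$ be the sign of $\phi(x_i,v)-\phi(x_i,u)$. With $j=j(u,v)$ and $\zeta=v_j-u_j$, this sign is $\zeta$ for $i\le j$ and $-\zeta$ for $i>j$. Also $\sum_{i\le j}(v_i-u_i)=\zeta$ and, since $u$ and $v$ have equally many ones, $\sum_{i>j}(v_i-u_i)=-\zeta$. Therefore

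$$\sum_{i=1}^me_i(u,v)(v_i-u_i)=2.\tag{3.6}$$

Given any numbering $\sigma$, add (3.6) over its $\ell-1$ consecutive pairs. Let $R_i$ be the number of maximal monotone runs of the list of values at $x_i$. Along one run $e_i$ is constant, so the terms with index $i$ telescope to at most 1. Thus

$$R_1+\dots+R_m\ge2(\ell-1).\tag{3.7}$$

Each run has a local maximizer at one end, and each local maximizer ends at most two runs. Hence $M_\sigma(x_i)\ge R_i/2\ge(\ell-1)/m$ for some $i$. □

Let $K(d,\ell)$ be the supremum, over all sets of $\ell$ points in $\mathbb R^d$, of the least sum of turning angles of a Hamiltonian path. Closing the path adds at most $2\pi$, so the following also holds for the tours of [1].

**COROLLARY 3.10.** *For $d\ge2$ and $\ell\ge3$, $K(d,\ell)\asymp\ell/(\log\ell)^{1/(d-1)}$ with absolute constants. Moreover, $K(2,\ell)\sim2\pi\ell/\log\ell$ as $\ell\to\infty$.*

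*Proof.* Regard the points as coefficient vectors $(a_\omega,b_\omega)$, with $n=d-1$. The turning angle at a vertex is $\pi$ times the probability that it is a local extremum in a random direction $\xi$, or equivalently at $x=(\xi_1,\dots,\xi_n)/\xi_{n+1}$. Hence $K(d,\ell)\le2\pi P(d-1,\ell)$.

In the general-case construction of Theorem 3.7, the direction from $u$ to $v$ tends to $(2v_j-1)h_j$, $j=j(u,v)$, as $\tau\to0$. For small $\tau$ every turning angle is thus at least $\vartheta/2$, which gives the first lower bound. For $d=2$, averaging (3.7) over $t$ gives

$$K(2,\ell)\ge\pi\Big(1-\frac2m\Big)\Big(\frac{2(\ell-1)}m-1\Big).\qquad\square$$

## 4. More than two neighbors.

In this section $\prec$ is any linear order on $\Omega$. Say that $v$ *beats* $u$ at $x$ if $\phi(x,v)>\phi(x,u)$, or if the two values are equal and $v\prec u$. Let $B_{vu}$ be the set of such $x$. For $u\prec v$, $B_{vu}=A_{uv}$ and $B_{uv}$ is its complement.

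An *$r$-neighbor system* consists of such an order and, for each $v$, a list of at most $r$ other indices. The relation need not be symmetric. An index is a *local maximizer* at $x$ if it beats all its neighbors there. Left local maximizers are a special case, with $r=2$. Define $Q_r(n,\ell)$ as $P(n,\ell)$, with $r$-neighbor systems in place of numberings.

Say that a family has *property $(r,K,a)$* if, for every probability measure $\mu$ on $X$ and every nonempty $S\subseteq\Omega$, some $v\in S$ can be given at most $r$ neighbors so that it is a local maximizer with probability at most $K|S|^{-a}$.

**LEMMA 4.1.** *A family with property $(r,K,a)$, $0<a\le1/2$, has an $r$-neighbor system with at most $2n\log\ell+3K\ell^{1-a}$ local maximizers at every point.*

*Proof.* Start with $S=\Omega$ and unit weights on $X$. Repeatedly apply the property to the normalized weights, remove $v$ from $S$, and double the weight of each point at which $v$ is a local maximizer. The final total weight is at most

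$$\ell^{2n}\exp\Big(K\sum_{s=1}^\ell s^{-a}\Big)\le\ell^{2n}\exp(2K\ell^{1-a}).$$

A point with $M$ local maximizers has final weight $2^M$, and the claim follows. □

**LEMMA 4.2.** *Every affine family has property $(n+1,\ 92(n+1),\ 1/n^2)$.*

*Proof.* Let $s=|S|$ and $\eta=92s^{-1/n^2}$. We may assume that $\eta<1$. Let $\mathcal A$ be a maximal $\eta$-separated subfamily of the sets $A_{uv}$ with $u\prec v$ in $S$. By Lemma 2.1 and (F1), membership in the sets of $\mathcal A$ divides $\mathbb R^n$ into at most

$$\big((90/\eta)^n+1\big)^n\le(91/\eta)^{n^2}<s$$

classes. For $u\prec v$ in $S$, choose $B'_{vu}\in\mathcal A$ within distance $\eta$ of $B_{vu}$, and let $B'_{uv}$ be its complement.

The $s$ sets $\bigcap_{u\in S\setminus\{v\}}B'_{vu}$, $v\in S$, are pairwise disjoint unions of classes, so one of them is empty. The sets $B'_{vu}$ are convex. By Helly's theorem, for this $v$ at most $n+1$ of them already have empty intersection. The corresponding sets $B_{vu}$ then intersect in a set of measure at most $(n+1)\eta$. □

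A constant multiple of $n+1$ neighbors gives a better exponent for large $n$. The proof combines the minimax theorem with (F3), an idea taken from the sample compression scheme of Moran and Yehudayoff [12].

**LEMMA 4.3.** *Let $r=C_0(n+1)$. Every affine family has property $(r,\ 8r^2,\ 1/(2r))$.*

*Proof.* We may assume that $s=|S|\ge2$. Let $t$ be the largest integer with $t^r<s$, so that $t\ge s^{1/r}/2$. Since $\ln s\le2rs^{1/(2r)}$,

$$\eta:=\frac{(r+2)\ln s}{t}\le8r^2s^{-1/(2r)}.$$

Suppose, by contradiction, that all sets $B_{vu_1}\cap\dots\cap B_{vu_r}$, with $v\in S$ and $u_i\in S\setminus\{v\}$, have measure greater than $\eta$. There are at most $s^{r+1}$ of them, and a sample of $t$ points misses a given one with probability at most $s^{-r-2}$. Hence some set $Y$ of at most $t$ points meets them all.

Fix $v\in S$. On the finite set $Y$, each $B_{vu}$ coincides with the set where some affine function is positive. By (F1), both the class of sets $B_{vu}\cap Y$ and the class of sets $\{u:y\in B_{vu}\}$, $y\in Y$, have VC dimension at most $n+1$.

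Given any probability measure on $S\setminus\{v\}$, approximate it as in (F3) by a list $u_1,\dots,u_r$. At some $y\in Y$, $v$ beats the whole list, and therefore beats a set of measure at least $7/8$. By the minimax theorem, some probability measure on $Y$ gives every $B_{vu}$ mass at least $7/8$. Applying (F3) again, we obtain a list of $r$ points of $Y$ such that each $B_{vu}$, $u\in S\setminus\{v\}$, contains at least three quarters of its entries.

Since $B_{vu}$ and $B_{uv}$ are disjoint, distinct indices $v$ receive distinct lists. Thus $s\le t^r$, a contradiction. □

**THEOREM 4.4.** *Let $n\ge2$ and $\ell\ge2$.*

*(i) For $r\le n$, $\ Q_r(n,\ell)\ge\ell/(2\lceil\log\ell\rceil^{n-1})$, even if only irredundant families are allowed.*

*(ii) For $r\ge n+1$, $\ Q_r(n,\ell)\le280(n+1)\,\ell^{1-1/n^2}$.*

*(iii) For $r\ge C_0(n+1)$, there are $c,C>0$, depending only on $n$ and $r$, such that*

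$$c\,\ell^{1-3/n}\le Q_r(n,\ell)\le C\,\ell^{1-1/(2C_0(n+1))}.$$

*The lower bound in (iii) holds for every $r\ge1$.*

*Proof.* The upper bounds follow from Lemmas 4.1–4.3, since $\log\ell\le2\sqrt\ell$.

To prove (i), use (3.3) with $m=\lceil\log\ell\rceil$ and linear forms $g_j$ on $\mathbb R^n$, any $n$ or fewer of which are linearly independent. By (F1), applied on the hyperplanes $g_1=\pm1$, they cut out at most $2m^{n-1}$ open cells. Choose one point in each cell, and choose $\tau$ so that (3.4) holds at these points.

At these points, an index with at most $n$ neighbors is a local maximizer as soon as at most $n$ distinct forms have prescribed signs. By linear independence, this happens in some cell. Thus one of the points has at least $\ell/(2m^{n-1})$ local maximizers. The modification (3.5) makes the family irredundant.

For the lower bound in (iii), let $k=\lceil n/3\rceil$, so that $3k-2\le n$, and let $q=\lceil\ell^{1/k}\rceil$. Let $\Omega$ consist of $\ell$ distinct univariate polynomials $\omega$ of degree less than $k$, with coefficients in $\{0,\dots,q-1\}$. Set

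$$x(t,\beta)=(t,\dots,t^{2k-2},\ \beta,\beta t,\dots,\beta t^{k-1},\ 0,\dots,0)\in\mathbb R^n.$$

There are affine objectives such that

$$\phi(x(t,\beta),\omega)=2\beta\omega(t)-\omega(t)^2=\beta^2-(\omega(t)-\beta)^2.$$

Consider any $r$-neighbor system, and let $T=2rk$. Each $\omega$ agrees with one of its neighbors at fewer than $T/2$ values of $t$. Hence, at some $t\in\{1,\dots,T\}$, at least $\ell/2$ of the polynomials differ from all their neighbors. They take at most $kqT^{k-1}$ values at $t$, so at least $\ell/(2kqT^{k-1})$ of them take a common value $\beta$. All of these are local maximizers at $x(t,\beta)$. Since $q\le2\ell^{3/n}$, the claim follows. □

## 5. Conclusion.

For affine and polynomial objectives, the number of left local maximizers that a fixed numbering can guarantee has been determined up to constant factors. In fixed dimension and degree it is $o(\ell)$, but only by a power of $\log\ell$, and for affine objectives with $n\ge2$ the removal of redundant ones gains exactly one dimension. With respect to this working set rule, general problems with many objectives thus differ essentially from well behaved discretized ones. For affine objectives, saving a power of $\ell$ takes $n+1$ neighbors per objective.

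These are worst case results over all points $x$. They do not say which points a particular SQP run visits, and the constant in the upper bound of Theorem 3.7 is too large for practical use. The exact exponent of $\ell$ in $Q_r(n,\ell)$ for $r\ge n+1$ is not determined here. In particular, we do not know whether $n+1$ neighbors already give an exponent of the form $1-c/n$, with $c>0$ an absolute constant.

## 6. Appendix: Proofs.

### 6.1. Proof of Lemma 3.3.

(i) Write $\lambda=2^J$. For $j=0,\dots,J+2$, let $Z_j$ be a maximal $2^{-j}$-separated subset of $Z$. Then $|Z_j|\le(90\cdot2^j)^\nu$, and every point of $Z$ is within $2^{-j}$ of $Z_j$. Encode a $\lambda$-Lipschitz function $f:Z\to[0,\lambda)$ by the integers

$$q_j(z)=\lfloor2^jf(z)/\lambda\rfloor,\qquad z\in Z_j.$$

We have $q_0=0$. For $j\ge1$ and $z\in Z_j$, fix $z'\in Z_{j-1}$ within $2^{1-j}$ of $z$. The Lipschitz condition gives

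$$q_j(z)-2q_{j-1}(z')\in\{-2,\dots,3\}.$$

The logarithm of the number of codes is therefore at most

$$(\log6)\sum_{j=1}^{J+2}(90\cdot2^j)^\nu\le6(360\lambda)^\nu\le(2160\lambda)^\nu.$$

Two functions with the same code differ by less than $1/4$ on $Z_{J+2}$, and hence by less than $3/4$ on $Z$. The claim follows.

(ii) Divide $[0,1]$ into $2\lambda+1$ equal intervals $[t_i,t_{i+1}]$, and let $h=\lambda/(2\lambda+1)\in[\frac13,\frac12)$. Given a $\lambda$-Lipschitz function $f:[0,1]\to[0,p)$, we construct a continuous function $g$, with slope $\pm\lambda$ on each interval, such that $|f-g|\le h$.

Let $g(0)$ be a nonnegative multiple of $2h$ within $h$ of $f(0)$. At most $2p+2$ values can occur. Suppose that $|f(t_i)-g(t_i)|\le h$. If $f(t_{i+1})\ge g(t_i)$, use slope $\lambda$ on $[t_i,t_{i+1}]$. Then $f-g$ is nonincreasing there, starts at most at $h$, and ends at least at $-h$. Otherwise use slope $-\lambda$ and argue symmetrically.

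There are at most $(2p+2)2^{2\lambda+1}$ such functions $g$, and two functions $f$ that yield the same $g$ differ by at most $2h<1$. □

### 6.2. Proof of Lemma 3.4.

We may assume that $f\ne0$. Consider the affine functions $g$ such that $g(z')=0$ and, at each $y\in Y$, $g(y)$ is zero or has the sign of $f(y)$. They form a polyhedral cone, which is pointed because $Y$ affinely spans $\mathbb R^n$. Thus $f=\sum_ig_i$, where each $g_i$ generates an extreme ray.

The space of affine functions has dimension $n+1$, so $n$ linearly independent constraints are active at $g_i$. The constraint $g(z')=0$ can be taken as one of them. Hence $g_i$ vanishes at $n$ affinely independent points $z',y_1^i,\dots,y_{n-1}^i$, with $y_j^i\in Y$, and

$$g_i=\beta_iD(z',y_1^i,\dots,y_{n-1}^i,\cdot)$$

for some scalar $\beta_i$. Let $\tilde g_i$ be obtained by replacing $z'$ with $z$. Then $\tilde g_i(z)=0$ and, since $z$ and $z'$ have the same type, $\tilde g_i$ has the same signs as $g_i$ on $Y$. No two of the $g_i$ have opposite signs at a point of $Y$. Therefore $\tilde f=\sum_i\tilde g_i$ has the same signs as $f$ on $Y$. □
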